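# On an Exponential Gap Between Monotone LCP Models and Convex QP Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function $f$ may be modeled by a convex quadratic program (QP) whose optimal value is $f(x)$, or by a monotone linear complementarity problem (LCP) that describes its subdifferential. A model of the first kind always yields one of the second kind with the same number of inequalities. We show that the converse fails by an exponential margin. For each $n$ we construct a polyhedral convex function of $n^2+4n$ variables that has a skew-symmetric mixed LCP model with rational data of length polynomial in $n$. Every convex QP model of this function, or of any function within $1/20$ of it on its domain, has $2^{\Omega(n)}$ inequalities. The lower bound is unconditional, allows real coefficients, and also holds for second-order cone models.

**Key words.** Monotone Linear Complementarity Problems, Convex Quadratic Programming, Extended Formulations

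## 1. Introduction

In this paper we compare two ways of presenting a convex function $f$ to a solver. In a *QP model*, $f(x)$ is the optimal value of a convex quadratic program in auxiliary variables. In an *LCP model*, the relation $y\in\partial f(x)$ is described by a monotone linear complementarity problem. Either kind of model can be inserted into a larger problem with further objective terms and constraints, and the Karush-Kuhn-Tucker (KKT) conditions turn the first kind into the second. We show that there is no conversion of polynomial size in the opposite direction, even when $f$ is polyhedral and a constant error is tolerated.

The question arises from the work of Wright [15] on compact QP formulations of monotone LCPs. The standard conversion of an LCP to a QP doubles the number of constraints. It also moves $y$ into the constraints, so it does not produce a QP model. Wright's reduced formulation avoids both defects when the coefficient matrix has a certain block structure and $y$ enters through one block. One may ask whether every LCP model of a polyhedral function can be brought into this form at polynomial cost, if arbitrary auxiliary variables are allowed. Our main result, Theorem 2, says that it cannot.

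Our upper bound uses the representation of monotone operators by convex functions, due to Fitzpatrick [7]. Juditsky and Nemirovski [9] develop a calculus of conic representations of this type, which includes the passage from a function to its gradient field. The use of a strongly curved change of variables to convexify an increasing function is known in global optimization [10]. The lower bound builds on the factorization argument of Yannakakis [16], the correlation inequalities used by Fiorini et al. [5], and the approximate and information-theoretic bounds in [3,4]. Differences of two linear programs give another way around lower bounds on extended formulations [2,8,14]. Such a difference need not be convex, whereas an LCP model is monotone by its form.

The result shows that monotone LCP is a more compact modeling language than convex QP, even for problems that are linear programs. Three limitations should be noted. The lower bound concerns QPs in which $y$ stays out of the constraints; without this requirement the standard conversion applies. We make no claim about general semidefinite models. Finally, the polynomial in our upper bound has high degree, and the coefficients, although of polynomial bit length, range over many orders of magnitude.

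Section 2 gives the definitions and a criterion for the existence of an LCP model. Section 3 constructs the functions and their LCP models. Section 4 proves the lower bound and states the main theorem, and Section 5 gives some consequences.

## 2. Background

We use the notation of [13,15]. Thus $A^*$ is the adjoint of $A$, $N_Z$ is the normal cone to $Z$, $K^\circ$ is the polar of a cone $K$, and $f^*$ is the conjugate of $f$. Let $K$ be a product of copies of $\mathsf R$ and $\mathsf R_+$. The mixed LCP is to find $z$ such that

$$q-Mz\in N_K(z). \tag{1}$$

It is monotone if $\langle z,Mz\rangle\ge0$ for all $z$. Its standard QP formulation is

$$\min_z\ \langle z,Mz-q\rangle\quad\text{subject to } z\in K,\ \ q-Mz\in K^\circ. \tag{2}$$

Let $f:\mathsf R^d\to\mathsf R\cup\{+\infty\}$ be closed, proper, and convex. An *LCP model* of $f$ consists of a monotone LCP (1) and a linear map $A$ such that

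$$y\in\partial f(x)\iff \text{there is } z \text{ with } Az=x \text{ and } q+A^*y-Mz\in N_K(z). \tag{3}$$

In other words, after $A^*y$ is added to $q$, the map $A$ sends the solution set onto the set of minimizers of $f-\langle y,\cdot\rangle$. A *QP model* of $f$ is a representation

$$f(x)=\gamma+\min\{\tfrac12\langle z,Qz\rangle-\langle c,z\rangle\mid Az=x,\ z\in Z\}, \tag{4}$$

where $Q$ is symmetric positive semidefinite and $Z$ is a polyhedron. Its *size* is the number of inequalities used to describe $Z$; variables and equations are not counted. If $Q=0$, we speak of an *LP model*.

When $Z=\{z\mid Bz\ge b\}$, the inclusion $q_0-M_0z\in N_Z(z)$ holds exactly when, for some multiplier $\lambda\ge0$, the pair $(z,\lambda)$ solves (1) with

$$M=\begin{bmatrix}M_0&-B^*\\ B&0\end{bmatrix},\qquad q=\begin{bmatrix}q_0\\ b\end{bmatrix}. \tag{5}$$

Equations are treated in the same way, with free multipliers. Taking $M_0=Q$ and $q_0=c$ converts a QP model into an LCP model. Note also that $M$ is skew-symmetric whenever $M_0$ is.

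We prove the lower bound for a larger class. A *cone model of size $m$* expresses the epigraph of $f$ as a projection of a set defined by linear equations and $m$ constraints $B_k(z)\succeq0$. Here each $B_k$ is an affine map into the symmetric $2\times2$ matrices. A linear inequality counts as one such constraint, and a second-order cone constraint of dimension $r$ can be written with at most $r$ of them (see [1]).

**Lemma 1.** *If a proper function on $\mathsf R^d$ has a QP model of size $m$, then it has a cone model of size at most $2m+d+1$.*

*Proof.* In (4), fix $x$ and the $m$ slack variables, and minimize subject to the resulting equations. The minimum is finite, since otherwise the function would not be proper. It is therefore attained, and it is a convex quadratic function on an affine subspace of $\mathsf R^{d+m}$. Write it as an affine function plus at most $d+m$ squares of affine functions. We need one constraint for each square, one for each slack variable, and one for the epigraph. ∎

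The next lemma is a polyhedral form of the representation principle of [7,9].

**Lemma 2.** *Let $f$ be continuous and piecewise affine on a full-dimensional polytope $D\subset\mathsf R^d$, and equal to $+\infty$ elsewhere. Suppose that a polyhedron $W\subset\mathsf R^d\times\mathsf R^d\times\mathsf R$ satisfies*

*(i) $s\ge\langle x,y\rangle$ for all $(x,y,s)\in W$; and*

*(ii) $(x,\nabla f(x),\langle x,\nabla f(x)\rangle)\in W$ for almost all $x\in D$.*

*Then $f$ is convex and has an LCP model with a skew-symmetric matrix. If $D$ is given by rational inequalities, and $W$ as a projection of a polyhedron given by rational inequalities, then the model can be computed in polynomial time.*

*Proof.* Call $(x,y)$ *tight* if $(x,y,\langle x,y\rangle)\in W$. By (i), this point minimizes the smooth function $s-\langle x,y\rangle$ over $W$, so

$$(y,x,-1)\in N_W(x,y,\langle x,y\rangle). \tag{6}$$

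Testing (6) against a second tight pair $(x',y')$ gives $\langle x-x',y-y'\rangle\ge0$.

Cover $D$ by finitely many full-dimensional polytopes on which $f$ is affine. Since $W$ is closed, (ii) shows that $(x,y)$ is tight whenever $y$ is the gradient on a piece containing $x$. Hence the slopes of $f$ along any segment are nondecreasing, and $f$ is convex. Moreover, $\partial f(x)$ is the convex hull of these gradients plus $N_D(x)$.

Write $D=\{x\mid Bx\le b\}$, and replace $W$ by

$$\{(x,\ y+B^*\nu,\ s+\langle b,\nu\rangle)\mid (x,y,s)\in W,\ x\in D,\ \nu\ge0\}.$$

Property (i), and hence (6), is preserved. For fixed $x$, the vectors $y$ for which $(x,y)$ is tight form a convex set. Therefore every pair with $y\in\partial f(x)$ is now tight.

Let $W$ be the projection of a polyhedron $Z$ in the variables $z=(x,\bar y,s,w)$, and define

$$Az=x,\qquad M_0z=\tfrac12(\bar y,-x,0,0),\qquad q_0=(0,0,-\tfrac12,0).$$

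Let $T$ be the set of pairs $(Az,y)$ for which $q_0+A^*y-M_0z\in N_Z(z)$. The set $T$ is monotone, because $M_0$ is skew-symmetric and $N_Z$ is monotone. Given $y\in\partial f(x)$, choose $z=(x,y,\langle x,y\rangle,w)\in Z$. By (6),

$$q_0+A^*y-M_0z=\tfrac12(y,x,-1,0)\in N_Z(z).$$

Thus $T$ contains the graph of $\partial f$. Since $\partial f$ is maximal monotone [13, Corollary 31.5.2], the two sets coincide. An application of (5) completes the proof. ∎

## 3. Small LCP Models

We start with a general construction. Suppose that a function is nondecreasing in some of its variables $u$, and acquires a small LP model when a large multiple of $\|u\|^2$ is added. We show that after a change of variables, an LCP can remove nearly all of the added term.

Fix positive integers $\kappa$ and $L$. Put $\bar\xi=1-2^{-L}$, and divide $J=[0,\bar\xi]$ into the intervals

$$J_k=[1-2^{1-k},\,1-2^{-k}],\qquad k=1,\dots,L.$$

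Let $\varphi:J\to[0,1]$ be the continuous function with $\varphi(0)=0$ and slope $\sigma_k=2^k/L$ on $J_k$. It is increasing and convex, and it maps $J_k$ onto $[(k-1)/L,k/L]$. We apply it to vectors componentwise.

Let $\eta:[0,1]\to\mathsf R$ be the continuous function with $\eta(0)=0$ and slope $\eta_k=\kappa(k-2)/L$ on $\varphi(J_k)$. On this interval we have $\kappa/L\le\kappa u-\eta_k\le2\kappa/L$, so

$$0\le\tfrac12\kappa u^2-\eta(u)\le2\kappa/L\qquad\text{for all } u\in[0,1]. \tag{7}$$

Given $P\ge\kappa$, define the polygons

$$\Gamma_k=\{(\xi,\zeta,u,p)\mid \xi\in J_k,\ u=\varphi(\xi),\ \kappa u\le p\le P,\ \zeta=\sigma_k(p-\eta_k)\}.$$

**Lemma 3.** *The set*

$$\Gamma=\operatorname{conv}\{(\xi,\zeta,u,p,\ \xi\zeta-up)\mid(\xi,\zeta,u,p)\in\Gamma_1\cup\dots\cup\Gamma_L\}$$

*is the convex hull of the at most $4L$ points that arise from the vertices of the $\Gamma_k$. Every $(\xi,\zeta,u,p,r)\in\Gamma$ satisfies $r\ge\xi\zeta-up$.*

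*Proof.* On $\Gamma_k$ we have $u=\sigma_k\xi+\tau_k$ for a constant $\tau_k$. Hence $\xi\zeta-up=-\sigma_k\eta_k\xi-\tau_kp$ is linear there, which proves the first claim.

Define $\chi(\xi)=\sigma_k(\kappa\varphi(\xi)-\eta_k)$ on $J_k$. At the common endpoint of $J_k$ and $J_{k+1}$, the two definitions give $2\kappa\sigma_k/L$ and $\kappa\sigma_{k+1}/L$, which are equal. Thus $\chi$ is continuous, and its slope on $J_k$ is $\kappa\sigma_k^2$.

Take $(\xi,\zeta,u,p)\in\Gamma_k$ and $(\xi',\zeta',u',p')\in\Gamma_l$. Put $t=p-\kappa u\ge0$ and $t'=p'-\kappa u'\ge0$, so that $\zeta=\sigma_kt+\chi(\xi)$ and $\zeta'=\sigma_lt'+\chi(\xi')$. Then

$$\begin{aligned}
(\xi-\xi')(\zeta-\zeta')-(u-u')(p-p')
={}&\big[(\xi-\xi')(\chi(\xi)-\chi(\xi'))-\kappa(u-u')^2\big]\\
&+t\,\big[u'-u-\sigma_k(\xi'-\xi)\big]\\
&+t'\big[u-u'-\sigma_l(\xi-\xi')\big].
\end{aligned} \tag{8}$$

The first bracket is nonnegative by the Cauchy-Schwarz inequality, applied to the derivative of $\varphi$ between $\xi$ and $\xi'$. The other two are nonnegative by convexity of $\varphi$.

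Finally, if $(\xi,\zeta,u,p,r)$ is a convex combination of generating points with weights $\lambda_i$, then

$$r-(\xi\zeta-up)=\tfrac12\sum_{i,j}\lambda_i\lambda_j\big[(\xi_i-\xi_j)(\zeta_i-\zeta_j)-(u_i-u_j)(p_i-p_j)\big]\ge0.$$

This proves the second claim. ∎

**Theorem 1.** *Let $V$ be a full-dimensional rational polytope. Let $\Psi(v,u)$, where $u\in\mathsf R^N$, be a finite polyhedral convex function given by a rational LP model. Suppose that for an integer $P\ge\kappa$,*

$$\kappa u_j\le\frac{\partial\Psi}{\partial u_j}(v,u)\le P,\qquad j=1,\dots,N, \tag{9}$$

*almost everywhere on $V\times[0,1]^N$. Then the function*

$$f(v,\xi)=\Psi(v,\varphi(\xi))-\sum_{j=1}^N\eta(\varphi(\xi_j)), \tag{10}$$

*with domain $V\times J^N$, is polyhedral and convex. It has a skew-symmetric LCP model that can be computed in time polynomial in $L$ and the length of the other data.*

*Proof.* Let $W$ be the set of triples $((v,\xi),(w,\zeta),s)$ for which there exist $u,p,r\in\mathsf R^N$ with

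$$(\xi_j,\zeta_j,u_j,p_j,r_j)\in\Gamma\ \text{ for all } j,\qquad s\ge\Psi(v,u)+\Psi^*(w,p)+\sum_jr_j.$$

Linear programming duality gives an LP model of $\Psi^*$. Hence $W$ is the projection of a polyhedron that can be written down in polynomial time.

We verify the conditions of Lemma 2. By Fenchel's inequality and Lemma 3,

$$s\ge\langle v,w\rangle+\langle u,p\rangle+\sum_j(\xi_j\zeta_j-u_jp_j)=\langle v,w\rangle+\langle\xi,\zeta\rangle,$$

which is (i).

For almost all $(v,\xi)$, each $\xi_j$ is interior to an interval $J_{k(j)}$, and $\Psi$ has a gradient $(w,p)$ satisfying (9) at $(v,u)=(v,\varphi(\xi))$. The chain rule gives $\nabla f(v,\xi)=(w,\zeta)$, where $\zeta_j=\sigma_{k(j)}(p_j-\eta_{k(j)})$. Thus $(\xi_j,\zeta_j,u_j,p_j)\in\Gamma_{k(j)}$, and we may take $r_j=\xi_j\zeta_j-u_jp_j$. Fenchel's inequality is an equality at this point, so (ii) holds. ∎

We now choose the data. Let $v=(a,X)\in\mathsf R^n\times\mathsf R^{n\times n}$, and let $V$ be defined by

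$$0\le a_i\le1,\qquad \max(0,a_i+a_j-1)\le X_{ij}\le\min(a_i,a_j),\qquad i,j=1,\dots,n.$$

The point with $a_i=1/2$ and $X_{ij}=1/4$ is interior to $V$. Let $u$ have the $N=3n$ components $u_{i1},u_{i2},u_{i3}$, and write $b=(u_{11},\dots,u_{n1})$. Define the polynomial

$$G(v,u)=\langle a,b\rangle^2-\langle b,Xb\rangle+2n\sum_{i=1}^n\pi_i, \tag{11}$$

where

$$\pi_i=u_{i1}\big(a_iu_{i2}+(1-a_i)u_{i3}\big)-(1-u_{i1})(1-u_{i2})(1-u_{i3}).$$

**Lemma 4.** *On $V\times[0,1]^{3n}$ we have $0\le\partial G/\partial u_{ik}\le5n$ for all $i$ and $k$.*

*Proof.* Put $\mu_i=\min(a_i,1-a_i)$. Both $X_{ij}$ and $a_ia_j$ lie in $[0,a_i]$, while both $a_j-X_{ij}$ and $a_j-a_ia_j$ lie in $[0,1-a_i]$. Hence $|a_ia_j-X_{ij}|\le\mu_i$, and the same bound holds for $X_{ji}$. The derivative of the first two terms of (11) with respect to $u_{i1}$ is therefore at most $2n\mu_i\le n$ in absolute value. On the other hand,

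$$2\ge\frac{\partial\pi_i}{\partial u_{i1}}\ge\mu_i\big(u_{i2}+u_{i3}+(1-u_{i2})(1-u_{i3})\big)\ge\mu_i.$$

This settles the case $k=1$. The variables $u_{i2}$ and $u_{i3}$ occur only in $\pi_i$, whose derivatives with respect to them lie in $[0,1]$. ∎

**Lemma 5.** *In time polynomial in $n$, one can compute an integer $\kappa=O(n^6)$ and a rational LP model of a finite polyhedral convex function $\Psi$ that satisfies (9) with $P=\kappa+5n+1$, and for which*

$$\big|\Psi(v,u)-G(v,u)-\tfrac12\kappa\|u\|^2\big|\le1/40\qquad\text{on } V\times[0,1]^{3n}. \tag{12}$$

*Proof.* For $t\in[0,n]$, put

$$G_t=G-(t-\langle a,b\rangle)^2=2t\langle a,b\rangle-t^2-\langle b,Xb\rangle+2n\sum_i\pi_i.$$

This is a sum of $O(n^2)$ monomials $\gamma z_1z_2z_3$. In each of them, $z_1$ is either $1$ or a component of $(v,u)$, and each of $z_2,z_3$ is either $1$ or a component of $u$. The sum of the numbers $|\gamma|$ is at most $\Lambda=26n^2$. Set

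$$\delta=10^{-4}n^{-4},\qquad\rho=3\Lambda\delta/2,\qquad\kappa=9\Lambda/\delta.$$

For $\sigma,\tau\in\{-1,1\}$, let $\ell_{\sigma\tau}=\delta z_1+\sigma z_2+\tau z_3$, which lies in $[-3,3]$ on our domain. By expansion,

$$\gamma z_1z_2z_3+\frac{3|\gamma|}{2\delta}(\delta^2z_1^2+z_2^2+z_3^2)=\frac1{24\delta}\sum_{\sigma,\tau}\big(\gamma\sigma\tau\,\ell_{\sigma\tau}^3+9|\gamma|\,\ell_{\sigma\tau}^2\big).$$

Each term on the right is a convex function of $\ell_{\sigma\tau}$ on $[-3,3]$. Summed over all monomials, the added squares have coefficient at most $\rho$ for each component of $v$, and at most $\kappa/2$ for each component of $u$. After adding further squares, we find that

$$R_t=G_t+\rho\|v\|^2+\tfrac12\kappa\|u\|^2$$

is a constant plus $O(n^2)$ terms $\psi(\ell(v,u))$. Here $\ell$ is affine with values in $[-3,3]$, and $\psi$ is a polynomial of degree at most three that is convex on this interval. All coefficients are polynomially bounded in $n$.

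Let $\theta=1/(2000n)$. Replace each $\psi$ by the maximum of the affine functions that extend its chords on a uniform grid of $[-3,3]$. With polynomially many grid points, we obtain a polyhedral convex function $\Psi_t$ whose values are within $\theta^2$ of those of $R_t$ on $V\times[0,1]^{3n}$. We can also ensure that its partial derivatives are within $\theta$ of those of $R_t$ almost everywhere on this set. Define

$$\Psi=\max\{\Psi_t\mid t=0,\theta,2\theta,\dots,n\}+5\theta\sum_{i,k}u_{ik}.$$

This formula gives an LP model of polynomial length.

Let $R=G+\rho\|v\|^2+\frac12\kappa\|u\|^2$. Some grid value $t$ is within $\theta$ of $\langle a,b\rangle$, so

$$R-2\theta^2\le\max_t\Psi_t\le R+\theta^2.$$

The left side of (12) is therefore at most $2n^2\rho+2\theta^2+15n\theta<1/40$.

Any $t$ that attains the maximum satisfies $(t-\langle a,b\rangle)^2\le3\theta^2$. For such $t$, the derivatives of $R_t$ and $R$ with respect to $u_{ik}$ differ by at most $4\theta$. Consequently, almost everywhere,

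$$0\le\frac{\partial\Psi}{\partial u_{ik}}-\frac{\partial G}{\partial u_{ik}}-\kappa u_{ik}\le10\theta,$$

and (9) follows from Lemma 4. ∎

We take $L=240n\kappa$ and let $f_n$ be the function (10), with domain $D_n=V\times J^{3n}$. By Theorem 1, it is polyhedral and convex, and it has a skew-symmetric LCP model computable in time polynomial in $n$. From (7) and (12), we obtain

$$|f_n(v,\xi)-G(v,\varphi(\xi))|\le1/20\qquad\text{on } D_n. \tag{13}$$

## 4. Lower Bounds for QP Models

We shall evaluate valid inequalities, indexed by $\beta\in\{1,2,3\}^n$, at points of the epigraph, indexed by $\alpha\in\{1,2,3\}^n$. The values will be useful only when $\alpha_i\ne\beta_i$ for every $i$. We therefore need a bound on nonnegative rank that does not depend on the other entries.

Of the six pairs of distinct symbols, we single out $(2,1)$ and list the other five as

$$E=\{(2,3),\,(1,3),\,(1,2),\,(3,2),\,(3,1)\}.$$

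Regarded as positions in a $3\times3$ matrix, consecutive members of this list share a row or a column. We say that $(\alpha,\beta)$ has *type 0* if $(\alpha_i,\beta_i)\in E$ for all $i$. It has *type 1* if one of these pairs is $(2,1)$ and the others belong to $E$.

The next proof adapts the entropy method for set disjointness [4,12]. The conditioning device is the one used by Raz [11].

**Lemma 6.** *There is a constant $c_0>0$ with the following property. Let*

$$H(\alpha,\beta)=\sum_{k=1}^rp_k(\alpha)q_k(\beta),$$

*where $p_k$ and $q_k$ are nonnegative functions on $\{1,2,3\}^n$. If $1\le H\le2$ on pairs of type 0 and $H\le1/4$ on pairs of type 1, then $\log(2r)\ge n/(4c_0)$.*

*Proof.* For a nonnegative random variable $Y$, write

$$\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb E[Y]\log\mathbb E[Y].$$

We write $\operatorname{Ent}(Y\mid\omega)$ for the same quantity under the conditional distribution given $\omega$.

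We first treat one coordinate. Let $e$ be uniform on $E$, and let $\omega$ be its row or its column, each with probability $1/2$. (Rows and columns are regarded as distinct objects.) We claim that for some $c_0>0$, every nonnegative $3\times3$ matrix $w$ of rank at most one satisfies

$$w_{21}\ge\tfrac12\mathbb E[w_e]-c_0\,\mathbb E\operatorname{Ent}(w_e\mid\omega). \tag{14}$$

By homogeneity, we may assume that $\mathbb E[w_e]=1$. On the resulting simplex of vectors $(w_e)_{e\in E}$, the function $\mathbb E\operatorname{Ent}(w_e\mid\omega)$ is continuous and nonnegative. It vanishes only if entries that share a row or column are equal, that is, only at the vector of ones. In a neighborhood of this vector, the rank condition gives

$$w_{21}=\frac{w_{23}w_{12}w_{31}}{w_{13}w_{32}}\ge\tfrac12.$$

Outside the neighborhood, the function has a positive lower bound, so the right side of (14) is nonpositive for large $c_0$. This proves the claim.

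Now take independent copies $(e_i,\omega_i)$, $i=1,\dots,n$. Write $e_i=(\alpha_i,\beta_i)$ and $\omega=(\omega_1,\dots,\omega_n)$. Let $Y=p(\alpha)q(\beta)$ with $p,q\ge0$, and let $Y^{(i)}$ be obtained from $Y$ by replacing $e_i$ with $(2,1)$. The subscript $-i$ denotes omission of coordinate $i$.

Since $\omega_j$ fixes one of $\alpha_j$ and $\beta_j$, the vectors $\alpha_{-i}$ and $\beta_{-i}$ are independent given $\omega_{-i}$. Hence the matrix

$$w_{st}=\mathbb E[\,p(s,\alpha_{-i})\,q(t,\beta_{-i})\mid\omega_{-i}]$$

has rank at most one. Applying (14) and averaging over $\omega_{-i}$, we obtain

$$\mathbb E[Y^{(i)}]\ge\tfrac12\mathbb E[Y]-c_0\,\mathbb E\operatorname{Ent}\big(\mathbb E[Y\mid e_i,\omega]\bigm|\omega\big).$$

Given $\omega$, the $e_i$ are independent. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals, so

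$$\sum_i\operatorname{Ent}\big(\mathbb E[Y\mid e_i,\omega]\bigm|\omega\big)\le\operatorname{Ent}(Y\mid\omega).$$

Jensen's inequality gives $\mathbb E\operatorname{Ent}(Y\mid\omega)\le\operatorname{Ent}(Y)$. Therefore

$$\sum_i\mathbb E[Y^{(i)}]\ge\tfrac n2\mathbb E[Y]-c_0\operatorname{Ent}(Y). \tag{15}$$

Apply this inequality to $Y_k=p_k(\alpha)q_k(\beta)$. Let $\mu_k=\mathbb E[Y_k]$ and $\mu=\sum_k\mu_k$. The hypothesis on type 0 gives $Y_k\le2$ and $\mu\ge1$, so

$$\sum_k\operatorname{Ent}(Y_k)\le\sum_k\mu_k\log(2/\mu_k)\le\mu\log(2r/\mu)\le\mu\log(2r).$$

Summing (15) over $k$ and using the hypothesis on type 1, we find that

$$n/4\ge\mu\,\big(n/2-c_0\log(2r)\big).$$

Since $\mu\ge1$, the result follows. ∎

We can now derive the lower bound. Suppose that $g$ has a cone model of size $m$ and that $|g-f_n|\le1/20$ on $D_n$. Let

$$S=\{(v,\xi,t)\mid(v,\xi)\in D_n,\ t\ge g(v,\xi)\}.$$

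Then $S$ is the projection of a set defined by linear equations and $m+O(n^2)$ constraints $B_k(z)\succeq0$. By (13),

$$|g(v,\xi)-G(v,\varphi(\xi))|\le1/10\qquad\text{on } D_n. \tag{16}$$

We first identify points of $S$. Given $\alpha$, let $a_i=1$ if $\alpha_i=2$ and $a_i=0$ otherwise, and put $v^\alpha=(a,aa^T)$. Let $\xi^\alpha_{ik}=0$ if $k=\alpha_i$ and $\xi^\alpha_{ik}=\bar\xi$ otherwise. For $\alpha_i=1,2,3$, the triple $(u_{i1},u_{i2},u_{i3})$ is respectively $(0,1,1)$, $(1,0,1)$, $(1,1,0)$, and in each case $\pi_i=0$. Thus $G(v^\alpha,\varphi(\xi^\alpha))=0$, and (16) gives

$$s^\alpha=(v^\alpha,\xi^\alpha,1/10)\in S.$$

Next we identify valid inequalities. Given $\beta$, let $u^\beta_{ik}=1$ if $k=\beta_i$ and $u^\beta_{ik}=0$ otherwise, and let $b^\beta_i=u^\beta_{i1}$. At $u=u^\beta$, every $\pi_i$ vanishes for all $v$. Hence

$$G(v,u^\beta)\ge2\langle a,b^\beta\rangle-1-\langle b^\beta,Xb^\beta\rangle.$$

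By Lemma 4,

$$G(v,u)\ge G(v,u^\beta)-5n\sum_i(1-u_{i\beta_i}).$$

Put $C=5n2^L$. Since the slopes of $\varphi$ are at most $2^L$, these inequalities and (16) show that the affine function

$$\lambda_\beta(v,\xi,t)=t+\tfrac1{10}+1-2\langle a,b^\beta\rangle+\langle b^\beta,Xb^\beta\rangle+C\sum_i(\bar\xi-\xi_{i\beta_i})$$

is nonnegative on $S$. Its value at $s^\alpha$ is

$$\lambda_\beta(s^\alpha)=\tfrac15+\big(1-\#\{i\mid(\alpha_i,\beta_i)=(2,1)\}\big)^2+C\bar\xi\,\#\{i\mid\alpha_i=\beta_i\}. \tag{17}$$

This value is $6/5$ on pairs of type 0 and $1/5$ on pairs of type 1. It always lies in $[0,C']$, where $C'=n^2+1+Cn$.

It remains to replace the cone constraints by linear ones. Choose a feasible $z^\alpha$ that projects to $s^\alpha$. Let $\bar z$ be the average of these $3^n$ vectors, and put

$$\tilde z^\alpha=(1-\epsilon)z^\alpha+\epsilon\bar z,\qquad\epsilon=1/(20C').$$

Let $\tilde s^\alpha$ be the projection of $\tilde z^\alpha$. The matrix $H(\alpha,\beta)=\lambda_\beta(\tilde s^\alpha)$ differs from (17) by at most $1/20$ in each entry, so it satisfies the numerical hypotheses of Lemma 6. In addition,

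$$\epsilon B_k(\bar z)\preceq B_k(\tilde z^\alpha)\preceq3^nB_k(\bar z)\qquad\text{for all } k \text{ and } \alpha. \tag{18}$$

For each $k$ we choose a polyhedral cone of positive semidefinite matrices that contains every $B_k(\tilde z^\alpha)$. If $B_k(\bar z)$ is singular, (18) shows that the cone generated by this matrix will do. Otherwise, we apply a congruence to make $B_k(\bar z)=I$.

The positive semidefinite $2\times2$ matrices of trace one form a disk. In this disk, a matrix with eigenvalues $\nu_1\ge\nu_2$ lies at relative radius $\nu_1-\nu_2$. By (18), the matrices $B_k(\tilde z^\alpha)$, scaled to have trace one, lie within relative radius $1-\epsilon3^{-n}$. They are therefore contained in an inscribed regular $2^j$-gon, where

$$j=O(n+\log(1/\epsilon))=O(n+L).$$

A regular $2^j$-gon is the projection of a polytope with $O(j)$ facets [1,6]. The cone over it can thus be described with auxiliary variables and $O(j)$ inequalities.

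After these replacements we have a polyhedron with $r=O((m+n^2)(n+L))$ inequalities. Its projection lies in $S$ and contains every $\tilde s^\alpha$. By Farkas' lemma, each $\lambda_\beta$ is, on this polyhedron, a nonnegative combination of the $r$ slacks and the constant $1$. Evaluating at lifts of the points $\tilde s^\alpha$ expresses $H$ as a sum of $r+1$ nonnegative matrices of rank at most one. Lemma 6 now gives

$$\log(2r+2)\ge n/(4c_0).$$

Since $L$ is polynomial in $n$, we conclude that $m=2^{\Omega(n)}$. By Lemma 1, the same conclusion holds for QP models. Together with the construction of Section 3, this proves our main result.

**Theorem 2.** *There are a constant $c>0$ and polyhedral convex functions $f_n$, whose domains are full-dimensional polytopes $D_n\subset[0,1]^{n^2+4n}$, such that*

*(i) $f_n$ has an LCP model with rational data and a skew-symmetric matrix, computable in time polynomial in $n$; and*

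*(ii) for all sufficiently large $n$, if $g$ is closed, proper, and convex and $|g-f_n|\le1/20$ on $D_n$, then every QP model and every cone model of $g$, with arbitrary real coefficients, has size at least $2^{cn}$.*

## 5. Examples

We close with four consequences of Theorem 2. In Examples 2–4, $(M,q,K,A)$ denotes the model from part (i).

*Example 1.* Suppose that an LCP model of $f_n$ has the structure considered in [15, Example 1], with $y$ entering through the first block:

$$K=K_0\times K_1,\qquad M=\begin{bmatrix}\bar S&\bar R\\-\bar R^*&\bar Q\end{bmatrix},\qquad A(z_0,z_1)=A_0z_0,$$

where $\bar S$ and $\bar Q$ are symmetric positive semidefinite. Wright's reduced formulation is

$$\begin{aligned}
\min\ \ &\tfrac12\langle z_0,\bar Sz_0\rangle+\tfrac12\langle z_1,\bar Qz_1\rangle-\langle q_0+A_0^*y,z_0\rangle\\
\text{subject to}\ \ &q_1+\bar R^*z_0-\bar Qz_1\in K_1^\circ,\quad z_0\in K_0.
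\end{aligned}$$

The solutions of this QP and of the LCP have the same $z_0$ components. One inclusion is [15, Theorem 2]; for the other, use $z_1$ as the multiplier. The QP therefore defines, through (4), a function with the same subdifferential as $f_n$. After adjustment of a constant, it is a QP model of $f_n$.

Its size is the number of sign constraints in $K$. Hence every LCP model of $f_n$ with this structure has $2^{\Omega(n)}$ sign constraints.

*Example 2.* The small model can be used wherever $f_n$ occurs as a term in a convex QP. Consider

$$\min_x\ f_n(x)+\tfrac12\langle x,Qx\rangle-\langle c,x\rangle\quad\text{subject to } Bx\ge b,$$

with $Q$ symmetric positive semidefinite. Since $f_n$ is polyhedral, $x$ is optimal exactly when it is feasible and $c-Qx+B^*\nu\in\partial f_n(x)$ for a complementary multiplier $\nu\ge0$. By (3), the minimizers are the vectors $Az$ for which $(z,\nu)$ solves the monotone LCP with data

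$$\begin{bmatrix}M+A^*QA&-A^*B^*\\ BA&0\end{bmatrix},\qquad\begin{bmatrix}q+A^*c\\ b\end{bmatrix},\qquad z\in K,\ \ \nu\ge0.$$

*Example 3.* Because $M$ is skew-symmetric, the standard formulation (2) for minimizing $f_n-\langle y,\cdot\rangle$ is the self-dual linear program

$$\min_z\ -\langle q+A^*y,z\rangle\quad\text{subject to } z\in K,\ \ q+A^*y-Mz\in K^\circ.$$

It has polynomial size. In [15, Example 1C], the self-dual form splits into a primal and a dual problem, each smaller than the whole. Here the situation is reversed: $f_n$ has LP models, since it is polyhedral, but all of them have $2^{\Omega(n)}$ inequalities.

*Example 4.* The gap persists for smooth, strongly convex functions. For $\mu>0$, let

$$g_n(x)=\min_{x'}\ f_n(x')+\frac\mu2\|x'\|^2+\frac1{2\mu}\|x-x'\|^2.$$

This function is finite, continuously differentiable, and strongly convex. We have $y=\nabla g_n(x)$ exactly when $x=x'+\mu y$ for some $x'$ with $y-\mu x'\in\partial f_n(x')$. Thus $g_n$ has an LCP model with additional free variables and data

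$$\begin{bmatrix}M+\mu A^*A&0\\0&\mu^{-1}I\end{bmatrix},\qquad\begin{bmatrix}q\\0\end{bmatrix},\qquad\begin{bmatrix}A&I\end{bmatrix}.$$

The Lipschitz constant of $f_n$ on $D_n$ is at most $2^L$ times a polynomial in $n$. We can therefore choose a rational $\mu$ of polynomial bit length so that $|g_n-f_n|\le1/20$ on $D_n$. Then $g_n$ has an LCP model of polynomial length, while by Theorem 2(ii) all its QP models and cone models have size $2^{\Omega(n)}$.
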